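\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\rF}{r_{\mathrm{FBS}}}

\title{Fair Bubble Sort Is Optimal:\\ A Short Proof by Counting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair Bubble Sort (FBS) swaps neighbouring items of a ranking until its Kendall correlation with a protected attribute is small. Ferrara, Vitale, Miyauchi and Bonchi proved that the output is a closest fair ranking in the unweighted Kemeny distance. Their proof represents each competing ranking by a shortest sequence of adjacent swaps. We show that this representation is not needed. Counting pairs gives one inequality that holds for all rankings, and FBS keeps it tight at every step. The proof takes three short paragraphs, uses no outside result, and covers tied attribute values without change. As by-products, we shorten the analysis of the score-weighted algorithm and show that it is not a $2$-approximation in general, contrary to a conjecture of the same authors.
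\end{abstract}

\section{Introduction}

A ranking of applicants by score may be correlated with an attribute, such as age, that ought not to affect the outcome. One remedy is to reorder the list, disturbing it as little as possible, until the correlation is small. Ferrara, Vitale, Miyauchi and Bonchi~\cite{fbs} measure the correlation by Kendall's $\tau$ and the disturbance by the Kemeny distance. Their main theorem says that the unweighted problem is solved exactly by \textbf{Fair Bubble Sort (FBS)}, which repeatedly swaps any adjacent pair that adds to the correlation.

In this paper, we give a simpler proof of that theorem. The argument of~\cite{fbs} first shows that FBS is shortest among all swap sequences that end in a fair ranking. It then passes from sequences to rankings through the classical theorem that swap distance equals the number of inversions. We compare rankings directly. An inverted pair lowers the unnormalised correlation by at most two, and every pair inverted by FBS lowers it by exactly two. This one fact gives the lower bound, the stopping time and the cost of the output.

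\spara{Paper Contributions.}
\begin{enumerate}
\item We prove the optimality of FBS and the formula for its cost from the definitions alone (Theorem~\ref{thm:main}). The proof covers every threshold, every choice of swaps, and attributes with ties.
\item We recover the two weighted guarantees of~\cite{fbs}, the second by a much shorter argument (Propositions~\ref{prop:spread} and~\ref{prop:ascending}).
\item We show that the weighted algorithm can have approximation ratio $\Omega(n^{1/4})$ on the scores $1,\ldots,n$ (Proposition~\ref{prop:counter}).
\end{enumerate}

\section{Related Work}\label{sec:related}

We draw on work about repairing unfair rankings and on classical facts about rank distances.

\spara{Fair Ranking.}
Pairwise statistical parity was studied by Narasimhan et al.~\cite{narasimhan} and by Kuhlman and Rundensteiner~\cite{kuhlman}. For two groups, the latter give an integer program with a linear parity constraint, and a procedure that corrects a given ranking. Cachel et al.~\cite{cachel} correct for several categorical attributes by swaps, and Nigam et al.~\cite{nigam} treat rankings with tied positions by integer programming. Closest fair rankings under proportional representation are studied in~\cite{wei,chakraborty}. The problem, the algorithm and the optimality theorem considered here are due to Ferrara et al.~\cite{fbs}, whose proof is the only earlier one we know.

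\spara{Distances Between Rankings.}
The inequality we use is classical in substance. For distinct attribute values, it is the triangle inequality for the distance of Kendall~\cite{kendall} and of Kemeny and Snell~\cite{kemeny}, applied to the score ranking, a competitor, and the ranking by attribute. Its equality case is Kemeny and Snell's notion of a ranking lying \emph{between} two others. That this distance also counts adjacent swaps is a separate fact~\cite{knuth}, which we do not use.

\spara{Connecting the Two.}
Ferrara et al.\ themselves write the correlation as a linear function of the inverted pairs, in the integer program behind their experiments~\cite[Appendix~I]{fbs}. Our observation is that this expression already proves their theorem.

\section{Preliminaries}

We follow the notation of~\cite{fbs}. There are $n\ge2$ items, and item $u$ has a real score $s(u)$ and a real attribute $a(u)$. A ranking $r$ is a bijection from items to the positions $1,\ldots,n$. We fix a ranking $r_s$ by decreasing score.

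\spara{Kemeny distance.}
Let $\Inv(r_s,r)$ be the set of unordered pairs of items that $r_s$ and $r$ order differently. Given pair weights $w_{uv}\ge0$, the distance $d(r_s,r)$ is the total weight of $\Inv(r_s,r)$. In the \emph{unweighted} case every weight is $1/\binom n2$.

\spara{Continuous Pairwise Parity.}
A pair with $r(u)<r(v)$ is \emph{concordant} in $r$ if $a(u)<a(v)$, \emph{discordant} if $a(u)>a(v)$, and \emph{tied} otherwise. Its \emph{sign} is $+1$, $-1$ or $0$, respectively. Let $D(r)$ be the sum of the signs of all pairs. The fairness of $r$ is $\phi(r)=1-|D(r)|/\binom n2$. For a threshold $\psi\in[0,1]$, put
\[
\Delta_0=|D(r_s)|,\qquad
\Delta^*=\max\Bigl\{\bigl\lfloor(1-\psi)\tbinom n2\bigr\rfloor,\ \Delta_0\bmod2\Bigr\},\qquad
K^*=\max\Bigl\{0,\Bigl\lceil\frac{\Delta_0-\Delta^*}{2}\Bigr\rceil\Bigr\}.
\]

\begin{problem}\label{prob:main}
Minimize $d(r_s,r)$ over the \emph{feasible} rankings, those with $|D(r)|\le\Delta^*$.
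\end{problem}

\spara{Remark.}
The term $\Delta_0\bmod 2$ is the parity convention of~\cite{fbs}. Every $D(r)$ has the parity of the number of untied pairs, so this term matters only when no ranking satisfies $\phi(r)\ge\psi$. In all other cases, feasibility means exactly $\phi(r)\ge\psi$.

\section{Method}

Algorithm~\ref{alg:fbs} restates FBS. We omit the arrays and the linked list of~\cite{fbs}, which serve only to maintain $D(r)$ and the available swaps. The \emph{weighted} variant chooses, in line~3, an available pair of least weight, taking the leftmost one if there are several.

\begin{algorithm}[h]
\caption{Fair Bubble Sort~\cite{fbs}}\label{alg:fbs}
\begin{algorithmic}[1]
\State $r\gets r_s$;\quad $\mu\gets\mathrm{sign}\,D(r_s)$
\While{$|D(r)|>\Delta^*$}
\State swap any two adjacent items whose pair has sign $\mu$ in $r$
\EndWhile
\State \Return $r$
\end{algorithmic}
\end{algorithm}

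Replacing $a$ by $-a$ changes neither the problem nor the algorithm. We therefore assume in all proofs that $D(r_s)=\Delta_0\ge0$, so that FBS swaps concordant pairs.

\section{Optimality for the Unweighted Problem}\label{sec:unweighted}

The proof rests on the inequality $D(r)\ge\Delta_0-2\,|\Inv(r_s,r)|$. We check that $(i)$~every ranking satisfies it, and $(ii)$~every ranking visited by FBS satisfies it with equality.

\begin{theorem}[Optimality of FBS; Theorem~1 of~\cite{fbs}]\label{thm:main}
For any attribute values, any threshold and any choices in line~3, FBS is well defined and stops after exactly $K^*$ swaps. Its output $\rF$ solves Problem~\ref{prob:main} for the unweighted distance, and $d(r_s,\rF)=K^*/\binom n2$.
\end{theorem}

\spara{Comparison with the original proof.}
Three steps of~\cite{fbs} disappear. The first is the factorization of an arbitrary ranking into $|\Inv(r_s,r)|$ adjacent swaps (Lemma~1 there, quoted from~\cite{knuth}). The second is the lower bound over all swap sequences (in Proposition~1 there). The third is the indirect evaluation of the cost of FBS, which applies that lower bound to the algorithm's own output. The factorization is not used implicitly either: our lower bound never uses transitivity, and holds for any orientation of the pairs. We keep from~\cite{fbs} the checks that make the algorithm well defined: a swap affects one pair, a swap is available, and the last swap does not overshoot.

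Appendix~\ref{app:unweighted} contains the whole proof.

\section{Approximation Bounds for the Weighted Problem}\label{sec:weighted}

Theorem~\ref{thm:main} does not depend on this section, whose proofs are in Appendix~\ref{app:weighted}. Here $\rF$ is the output of the weighted variant, $r^*$ is an optimal ranking, and $\LP$ is the sum of the $K^*$ smallest pair weights.

\begin{proposition}[Weight spread; Proposition~2 of~\cite{fbs}]\label{prop:spread}
We have $\LP\le d(r_s,r^*)$. If all weights lie in $[w_{\min},w_{\max}]$ with $w_{\min}>0$, then $d(r_s,\rF)\le(w_{\max}/w_{\min})\,d(r_s,r^*)$.
\end{proposition}

Now let the scores be $1,\ldots,n$, with weights proportional to score differences. Label each item by its position in $r_s$. After a rescaling that cancels in all ratios, the weight of $\{i,j\}$ is its \emph{gap} $|i-j|$.

\begin{proposition}[All-ascending case; Proposition~3 of~\cite{fbs}]\label{prop:ascending}
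Let $a=s$, $\psi=1$ and $n=2^t\ge4$. Then $d(r_s,\rF)<2\,\LP\le2\,d(r_s,r^*)$, and $d(r_s,\rF)/\LP\to(1+\sqrt2)/2$ as $t\to\infty$.
\end{proposition}

Ferrara et al.\ found that in this case FBS reverses blocks of doubling length. They prove it by tracing each merge swap by swap, and they evaluate the output through a Spearman--Kendall identity. We use their block structure and their evaluation of $\LP$. However, the cost depends only on which pairs are inverted, so we need only check that no swap crosses a block boundary too early.

They also conjecture that the factor $2$ holds for every attribute and threshold. It does not.

\begin{proposition}[No constant factor]\label{prop:counter}
For every integer $c\ge2$ there is an instance with $n=2c^2+2c+1$, scores $1,\ldots,n$, distinct attribute values and $\psi=1$, such that $d(r_s,\rF)/d(r_s,r^*)=\Omega(n^{1/4})$ as $c\to\infty$.
\end{proposition}

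\section{Conclusions}

FBS is optimal because no inversion can remove more than two units of imbalance, and each of its inversions removes two. Seeing this requires no theory of swap sequences and no assumption on ties. With score-gap weights, the same count fixes how many pairs FBS inverts, but their total weight can be far from optimal.

\paragraph{Limitations.}
$(i)$~The original proof of Theorem~\ref{thm:main} is already elementary; ours removes steps from it by a classical counting idea. $(ii)$~Like~\cite{fbs}, we treat a single attribute. $(iii)$~We do not know whether the exponent $1/4$ in Proposition~\ref{prop:counter} is the largest possible.

\appendix

\section{Proof of Section~\ref{sec:unweighted}}\label{app:unweighted}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Optimality of FBS)]
Let $C$ be the set of pairs concordant in $r_s$. Passing from $r_s$ to any ranking $r$ negates the signs of the pairs in $\Inv(r_s,r)$ and preserves the others. An inverted pair thus lowers $D$ by $2$ if it is in $C$, and does not lower $D$ otherwise. Hence
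\begin{equation}\label{eq:count}
D(r)\ \ge\ \Delta_0-2\,|\Inv(r_s,r)|,\qquad\text{with equality if }\Inv(r_s,r)\subseteq C.
\end{equation}
A feasible ranking has $D(r)\le\Delta^*$, so it has at least $K^*$ inversions.

A step of FBS reverses one concordant pair and, the two items being adjacent, no other pair. That pair becomes discordant and is never chosen again. So after $k$ steps the inversion set consists of $k$ pairs of $C$, and $D=\Delta_0-2k$ by~\eqref{eq:count}.

If $k<K^*$, then $D>\Delta^*\ge0$, so the loop continues. A swap is available, for otherwise the attribute would be non-increasing along the list, giving $D\le0$. If $k=K^*$, then $D\le\Delta^*$; also $D\ge0$, since $\Delta^*\ge\Delta_0\bmod2$ gives $K^*\le\lfloor\Delta_0/2\rfloor$. So FBS stops at a feasible ranking with exactly $K^*$ inversions, the least possible number.
\end{proof}

\section{Proofs of Section~\ref{sec:weighted}}\label{app:weighted}

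The weighted variant is one way of running Algorithm~\ref{alg:fbs}. By Appendix~\ref{app:unweighted}, it inverts $K^*$ pairs of $C$ and never undoes a swap.

\subsection{Proof of Proposition~\ref{prop:spread} (Weight spread)}

\begin{proof}
The ranking $r^*$ has at least $K^*$ inversions, and $\rF$ has exactly $K^*$. Therefore $d(r_s,r^*)\ge\LP\ge K^*w_{\min}$ and $d(r_s,\rF)\le K^*w_{\max}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ascending} (All-ascending case)}

\begin{proof}
Write $n=4q$. With our sign convention the attribute increases with the label, so $K^*=\frac12\binom n2=q(n-1)$. Let $R_b$ be the list $1,\ldots,n$ with each consecutive block of length $b$ reversed. We claim that FBS, run without its stopping test, visits $R_1,R_2,R_4,\ldots,R_{n/2}$.

\emph{From $R_b$ to $R_{2b}$.} Call the blocks of length $2b$ \emph{cells}. Suppose that all swaps since $R_b$ were inside cells, and that some cell is not yet decreasing. Every such cell offers a swap of gap at most $2b-1$. Consider the boundary between the cell with largest label $x$ and the next cell. The items of each block of $R_b$ are still in decreasing order, so the left cell ends in a label at most $x-b+1$ and the right cell begins with a label at least $x+b$. The gap across the boundary is thus at least $2b-1$. If it equals $2b-1$, the left cell does not end in its minimum, so it offers a swap that is no dearer and lies further left. In either case the boundary is not chosen. FBS therefore swaps inside cells until it reaches $R_{2b}$.

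\emph{Cost of FBS.} The list $R_{n/2}$ has $2\binom{2q}{2}=K^*-q$ inversions, of total gap $2\sum_{g=1}^{2q-1}g(2q-g)=(8q^3-2q)/3$. Each of the remaining $q$ swaps costs at most $n-1$. Hence $d(r_s,\rF)=n^3/24+O(n^2)$. Since $n-1\ge3q$, we also get
\[
d(r_s,\rF)\ <\ (n-1)q^2+(n-1)q\ =\ 2(n-1)(1+\dots+q)\ \le\ 2\,\LP,
\]
where the last step holds because at most $n-1$ pairs have any given gap.

\emph{The limit.} There are $n-g$ pairs of gap $g$, and $\binom{n-g}{2}$ of larger gap. So the cheaper half of the pairs ends at gap $\gamma n+O(1)$, where $\gamma=1-1/\sqrt2$. Thus
\[
\LP=n^3\int_0^\gamma y(1-y)\,dy+O(n^2)=\frac{\sqrt2-1}{12}\,n^3+O(n^2),
\]
and the ratio tends to $1/(2\sqrt2-2)=(1+\sqrt2)/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter} (No constant factor)}

\begin{proof}
Assign the items $1,\ldots,n$ to a low, a middle and a high class according to the word
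\[
(\mathsf L\,\mathsf M^{c})^{c}\ \mathsf L^{c+1}\ \mathsf H^{c^2},
\]
and let $a(i)$ be $n-i$, $2n-i$ or $3n-i$, respectively. Pairs within a class are discordant, so each class keeps its order. The set $C$ consists of $c^2(c+1)/2$ low--middle pairs and the $c^2(c+1)^2$ pairs with exactly one high item. Hence $D(r_s)=2|C|-\binom n2=c^3-c$ and $K^*=(c^3-c)/2$.

\emph{Every swap of FBS moves a low item to the right.} Let $u=c(c+1)$ be the last middle item and $v=u+c+2$ the first high item. It suffices to show that some low item always lies between them, since then no middle item is ever adjacent to a high one. A low item after $u$ forms a discordant pair with $u$. So this can first fail only when $u,x,v$ are consecutive, with $x$ low, and FBS swaps $x$ and $v$.

At that moment some low item still precedes $u$, because $K^*<c^2(c+1)/2$. The last such item $x'$ is the predecessor of $x$ in the low class, so $x'\ge x-c-1$. It is followed immediately by a middle item $y$. This pair is concordant, hence available and not yet inverted, so $x'<y\le u$. Its gap satisfies
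\[
y-x'\ \le\ u+c+1-x\ <\ v-x,
\]
which contradicts the choice of a cheapest swap.

\emph{Cost of FBS.} A low item that passes $k$ items pays $k$ distinct positive gaps, which sum to at least $k^2/2$. There are $2c+1$ low items, so the Cauchy--Schwarz inequality gives $d(r_s,\rF)\ge(K^*)^2/(4c+2)$.

\emph{A cheaper ranking.} Let $h=\lceil\sqrt{K^*}\,\rceil\le c^2$. In $r_s$, moving the first $h$ high items past the $h$ items just before them takes $h^2$ adjacent swaps of distinct pairs of $C$, each of gap less than $2h$. Stop after $K^*$ of these swaps. The result has $D=0$ by~\eqref{eq:count}, so $d(r_s,r^*)<2hK^*$. Therefore
\[
\frac{d(r_s,\rF)}{d(r_s,r^*)}\ >\ \frac{K^*}{(8c+4)\,h}\ =\ (1+o(1))\sqrt{\frac{c}{128}}\ =\ \Omega(n^{1/4}).\qedhere
\]
\end{proof}

\end{document}
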